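\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,float,multirow}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\TV}{\mathrm{TV}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Exponential Quantum Speedups for Correcting Similar Means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Testing whether $m$ distributions over $\{0,\ldots,n\}$ have similar means admits a quadratic quantum speedup. A tester, however, gives no way to use a collection that fails the test. This work asks how many queries are needed to \emph{correct} the collection. After a setup that is sublinear in $m$, the algorithm must supply samples from a collection that has similar means exactly, and whose distance from the input exceeds the minimum possible by at most $\epsilon$. In the query model, we give a quantum algorithm that uses $O(\log^2(1/\epsilon))$ expected queries per sample, whereas classical algorithms need $\Omega(1/\epsilon)$. In the sampling model, the corresponding bounds are $O(\sqrt m\log^2(1/\epsilon))$ and $\Omega(m/\epsilon)$. We further prove that both quantum algorithms are optimal up to constant factors when $n\ge\log(1/\epsilon)$, and that both classical bounds are attained for every fixed similarity parameter in $(0,1/4]$.
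\end{abstract}

\section{Introduction}

Quantum algorithms can extract statistical information from a random process with fewer calls than classical algorithms. The basic examples are the estimation of a probability \cite{BHMT02} and of a mean \cite{Mon15}, where the saving is quadratic. These tools underlie many polynomial speedups for testing properties of distributions \cite{BHH11,GL20}.

Levi, Ron and Rubinfeld \cite{LRR13,LRR14} extended distribution testing to a collection $\mathcal D=(D_1,\ldots,D_m)$ of distributions over $\{0,\ldots,n\}$. In their query model, an algorithm chooses $i$ and receives a sample of $D_i$. In their sampling model, it receives a uniformly random $i$ together with a sample of $D_i$. We divide all values by $n$, so that the domain is $V=\{0,\frac1n,\ldots,1\}$. The collection has \emph{$\gamma$-similar means} if its means lie in one interval of length $\gamma$. Let
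\[
d(\mathcal D,\mathcal D')=\frac1m\sum_{i=1}^m\|D_i-D_i'\|_1 ,
\]
and let $\opt(\mathcal D)$ be the least distance from $\mathcal D$ to a collection with $\gamma$-similar means. In the query model, distinguishing $\opt(\mathcal D)=0$ from $\opt(\mathcal D)>\epsilon$ takes $\tilde\Theta(1/\epsilon^2)$ classical queries \cite{LRR14}. Gao, Xu, Zheng and Li \cite{GXZL26} showed that it takes $\tilde\Theta(1/\epsilon)$ quantum queries, and that $\tilde O(\sqrt m/\epsilon)$ quantum queries suffice in the sampling model.

Suppose now that the sources ought to have similar means but do not. We would like to put a filter in front of them that restores the property and disturbs the sources as little as possible. For a single distribution, such filters were introduced by Canonne, Gouleakis and Rubinfeld \cite{CGR18} under the name of sampling correctors. We adapt their notion to collections.

\begin{definition}[Corrector]\label{def:corrector}
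A \emph{$(\gamma,\epsilon)$-corrector} consists of two algorithms with access to $\mathcal D$. The \emph{setup} runs once, makes a bounded number of queries, and outputs a classical string $\sigma$. The \emph{sampler} receives $\sigma$ and an index $i\in[m]$, may query any part of the collection, and outputs an element of $V$. Let $D_i^\sigma$ be the law of this output. Call a possible output $\sigma$ of the setup \emph{successful} if
\[
\mathcal D^\sigma=(D_1^\sigma,\ldots,D_m^\sigma)\text{ has $\gamma$-similar means}
\quad\text{and}\quad
d(\mathcal D,\mathcal D^\sigma)\le\opt(\mathcal D)+\epsilon .
\]
On every input, $\sigma$ must be successful with probability at least $1-\epsilon$. The \emph{cost} is the expected number of queries made by the sampler, in the worst case over the input, the successful string $\sigma$ and the index $i$.
\end{definition}

An unrestricted setup could learn the whole collection, so we are interested in setups that are sublinear in $m$. To our knowledge, correcting similar means has not been studied in either the classical or the quantum setting. Since the speedup for testing is quadratic, we ask the following question.
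\begin{center}
\emph{How large is the quantum speedup for correcting similar means?}
\end{center}

We show that it is exponential, and we determine the cost up to constant factors. We use the two quantum access models of \cite{GXZL26}. In both, inverse and controlled queries are allowed, and the $\ket{\varphi_{i,v}}$ are unknown states that are orthonormal for each $i$. An algorithm may measure and use the outcomes to decide when to stop.

\begin{definition}[Quantum query access]
The algorithm is given a unitary $O_A$ such that, for every $i\in[m]$,
\[
O_A\ket{i}\ket{\vec0}=\ket i\ket{\Psi_i},\qquad
\ket{\Psi_i}=\sum_{v\in V}\sqrt{D_i(v)}\ket v\ket{\varphi_{i,v}} .
\]
\end{definition}

\begin{definition}[Quantum sampling access]
The algorithm is given a unitary $O_B$ such that
\[
O_B\ket{\vec 0}=\frac1{\sqrt m}\sum_{i=1}^m\ket i\ket{\Psi_i}.
\]
\end{definition}

Our results are collected in Table~\ref{tab:summary}.

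\begin{table}[ht]
\centering
\caption{Expected Queries per Corrected Sample}
\label{tab:summary}
\renewcommand{\arraystretch}{1.4}
{\small
\begin{tabular}{cccc}
\hline
&&Classical&Quantum\\
\hline
\multirow{2}*{Query model}
&Upper bound (Theorems~\ref{thm:qupper}, \ref{thm:cupper})&$O(1/\epsilon)$&$O(\log^2(1/\epsilon))$\\
&Lower bound (Theorem~\ref{thm:lower})&$\Omega(1/\epsilon)$&$\Omega(\log^2(1/\epsilon))$\\
\multirow{2}*{Sampling model}
&Upper bound (Theorem~\ref{thm:supper})&$O(m/\epsilon)$&$O(\sqrt m\log^2(1/\epsilon))$\\
&Lower bound (Theorem~\ref{thm:slower})&$\Omega(m/\epsilon)$&$\Omega(\sqrt m\log^2(1/\epsilon))$\\
\hline
\end{tabular}}

\vspace{1mm}
\parbox{0.95\textwidth}{\footnotesize Note: $\gamma\in(0,1/4]$ is fixed, $n\ge\log(1/\epsilon)$, $m$ is sufficiently large in terms of $\gamma$ and $\epsilon$, and the setup may use $\epsilon m$ queries. Each theorem holds in a wider range.}
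\end{table}

\noindent\textbf{Results in the quantum query access model.}
We construct a corrector of cost $O(\log^2(1/\epsilon))$ whose setup makes $\mathrm{poly}(1/\epsilon)$ queries and stores $O(\log(1/\epsilon))$ bits. These bounds are independent of $m$, $n$ and $\gamma$. For $\gamma=0$ the corrected means are exactly equal. Even with $\epsilon m$ setup queries, a classical corrector has cost $\Omega(1/\epsilon)$, and a quantum corrector has cost $\Omega(\log(1/\epsilon)\min\{n,\log(1/\epsilon)\})$. Thus neither logarithm can be removed.

\medskip
\noindent\textbf{Results in the quantum sampling access model.}
The quantum upper and lower bounds are both multiplied by $\sqrt m$, and the classical ones by $m$.

\medskip
\noindent\textbf{Relation to earlier techniques.}
The extremal feasible means that we use come from \cite{LRR14}, and \cite{GXZL26} gives a quantum procedure for bounding them. Our sampler is a kind of Bernoulli factory \cite{KO94,NP05}, and we count expected queries as is customary in that area. The closest classical result is Huber's $\Theta(1/\epsilon)$ bound for multiplying the bias of a coin by a constant when the product is at most $1-\epsilon$ \cite{Hub16}. Dale, Jennings and Rudolph \cite{DJR15} showed that copies of the pure state $\sqrt p\ket0+\sqrt{1-p}\ket1$ allow coin transformations that are classically costly or impossible. Such states are not available here, because the $\ket{\varphi_{i,v}}$ are unknown.

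Our speedup arises because averaging can magnify a quadratic gap. This effect was found by Ambainis and de Wolf \cite{AdW01} and by Montanaro \cite{Mon10} for random inputs. Here the input is arbitrary, and the average is over the sampler's own randomness. Under a hard limit on the queries per sample, the speedup is only polynomial (Remark~\ref{rem:cap}).

\section{Preliminaries}

\subsection{Notations}

We write $\mu(D)$ for the mean of $D$, $\E_Df=\sum_vD(v)f(v)$, and $\TV(D,D')=\frac12\|D-D'\|_1$. For an interval $I\subseteq[0,1]$, let $d_1(D,I)$ be the least $\ell_1$ distance from $D$ to a distribution over $V$ with mean in $I$. Throughout, $\gamma\in[0,1)$, $\epsilon\in(0,1/2]$, and $\log$ has base $2$. Only queries are counted: input-independent gates and uniform real random numbers are exact and free.

\subsection{Correcting Similar Means}

Fix a distribution $D$ over $V$ and an interval $I=[x,y]\subseteq[0,1]$ with $\rho:=\min\{y,1-x\}>0$.

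\begin{definition}[Extremal feasible means]
Let $Q(u)=\min\{v\in V:D([0,v])\ge u\}$ be the quantile function of $D$. For $u\in[0,1]$, define
\[
\phi(u)=\int_0^uQ(z)\,dz,\qquad \psi(u)=u+\int_u^1Q(z)\,dz .
\]
\end{definition}

Thus $\phi(u)$ is the mean after the top mass $1-u$ is moved to $0$, and $\psi(u)$ is the mean after the bottom mass $u$ is moved to $1$. Both functions are nondecreasing and piecewise linear. The first runs from $0$ to $\mu(D)$ and the second from $\mu(D)$ to $1$. Reflecting the domain by $v\mapsto1-v$ replaces $\phi(u)$ by $1-\psi(1-u)$.

\begin{lemma}\label{lem:distance}
If $u$ is uniform in $[0,1]$, then $d_1(D,I)=2\Pr[\phi(u)>y\text{ or }\psi(u)<x]$.
\end{lemma}

\begin{proof}
Both sides vanish when $\mu(D)\in I$. By reflection, it remains to treat $\mu(D)>y$. The event is then $u>u^*$, where $u^*=\max\{u:\phi(u)\le y\}$. The law of $Q(u)\one[u\le u^*]$ has mean $y$ and is within total variation distance $1-u^*$ of $D$. Conversely, suppose that $\mu(D')\le y$ and $\TV(D,D')=s$. The measure $\min\{D,D'\}$ has mass $1-s$ and is dominated by $D$, so its first moment is at least $\phi(1-s)$. Hence $\phi(1-s)\le y$, which gives $s\ge1-u^*$.
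\end{proof}

An algorithm does not know the quantile of a sample, but it can express $\phi$ and $\psi$ at that quantile as expectations. Draw $X\sim D$ and an independent uniform $\xi\in[0,1]$. Then
\[
u=D([0,X))+\xi D(X)
\]
is uniform in $[0,1]$, and $X=Q(u)$ almost surely. With $\ell(v)=\one[v<X]+\xi\one[v=X]$, define
\begin{equation}\label{eq:f}
\begin{aligned}
f_1(v)&=y-v\ell(v), & w_1&=\max\{X,y\},\\
f_2(v)&=x-1+(1-v)(1-\ell(v)), & w_2&=\max\{1-X,1-x\}.
\end{aligned}
\end{equation}
These are known once $X$ and $\xi$ are known. They satisfy $|f_b|\le w_b\le1$ for $b=1,2$, and
\[
t_1:=\E_Df_1=y-\phi(u),\qquad t_2:=\E_Df_2=x-\psi(u).
\]
The next lemma says that the random numbers $t_1$ and $t_2$ are seldom small, whatever $D$ is.

\begin{lemma}\label{lem:gap}
For $b\in\{1,2\}$, $s>0$ and $\eta\in(0,1)$,
\[
\Pr[|t_b|\le s]\le\frac{2s}{\rho},\qquad
\E\left[\frac{w_b}{\max\{|t_b|,\eta\}}\right]\le3+3\ln\frac1\eta .
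\]
\end{lemma}

\begin{proof}
By reflection we may take $b=1$. The first bound is trivial if $s\ge y$. Otherwise the set $\{u:|y-\phi(u)|\le s\}$ is empty or is an interval $[u_1,u_2]$ with $u_1>0$. Since $\phi$ is convex and $\phi(0)=0$,
\[
\frac{u_1}{u_2}\ge\frac{\phi(u_1)}{\phi(u_2)}\ge\frac{y-s}{y+s}.
\]
Therefore $u_2-u_1\le1-u_1/u_2\le2s/y$.

For the second bound, first consider the $u$ with $Q(u)>y$. There $w_1=\phi'(u)$ almost everywhere, so they contribute at most
\[
\int_0^{\mu(D)}\frac{dz}{\max\{|y-z|,\eta\}}\le2+2\ln\frac1\eta .
\]
If $Q(u)\le y$, then $w_1=y$ and $t_1\ge(1-u)y$. These $u$ contribute at most $\int_0^1du/\max\{1-u,\eta\}=1+\ln(1/\eta)$.
\end{proof}

\subsection{Quantum Subroutines}

We use two known subroutines, both without error. The first is quantum singular value transformation of a $1\times1$ block, followed by a Hadamard test.

\begin{lemma}[Polynomial transformation \cite{GSLW19}]\label{lem:qsvt}
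Let $U$ be a unitary for which $a=\bra{\vec0}U\ket{\vec0}$ is real. Let $p$ be an odd real polynomial of degree $k$ with $|p|\le1$ on $[-1,1]$. With $O(k)$ controlled applications of $U$ and $U^\dagger$, one can generate a $\pm1$ random variable with mean $p(a)$.
\end{lemma}

\begin{lemma}[Exact amplitude amplification \cite{BHMT02}]\label{lem:aa}
Let $U$ be a unitary and $\Pi$ a known projector, and suppose that $a=\|\Pi U\ket{\vec0}\|^2>0$ is known. There is a unitary circuit with $O(1/\sqrt a)$ applications of $U$ and $U^\dagger$ that prepares $\Pi U\ket{\vec0}/\sqrt a$, up to a global phase and a fixed ancilla state.
\end{lemma}

\section{Results for Quantum Query Access Model}

We first construct quantum and classical correctors in the query model. We then prove matching lower bounds from a single family of hard instances.

\subsection{Upper Bound}

\textbf{Limitation of the direct approach.}
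Suppose that the setup has chosen $I=[x,y]$ and that $\mu(D_i)>y$. Lemma~\ref{lem:distance} suggests estimating the quantile $u^*$ at which $\phi$ reaches $y$, and replacing the samples above it by $0$. Estimating $u^*$ to accuracy $\epsilon$ takes at least order $1/\epsilon$ quantum queries, and this must be paid again for each new index. Moreover, the resulting mean is only approximately $y$.

\medskip
\noindent\textbf{Repairing one sample.}
To process one sample we need only the signs of $t_1$ and $t_2$. Up to logarithms, finding the sign of $t$ costs $1/|t|$ quantumly and $1/t^2$ classically. In view of Lemma~\ref{lem:gap}, the two average costs behave like $\int_\epsilon^1dt/t$ and $\int_\epsilon^1dt/t^2$. Some signs will be wrong. We show that these errors never violate similarity of means, provided that the test has the following property.

\begin{definition}[Sign test]
A \emph{sign test} receives an index $i$, a number $w\in(0,1]$ and a function $f:V\to[-w,w]$, and returns a bit. It has \emph{response function} $S$ if it returns $1$ with probability exactly $S(\E_{D_i}f)$, where $S:[-1,1]\to[0,1]$ is measurable and does not depend on the oracle, $i$, $f$ or $w$. We write $\err(t)=|S(t)-\one[t>0]|$.
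\end{definition}

\begin{algorithm}[H]
\caption{Repair$(i,I)$}
\label{alg:repair}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} An index $i$ and an interval $I=[x,y]$.
\STATE {\bfseries Output:} An element of $V$.
\STATE Draw $X\sim D_i$ and a uniform $\xi\in[0,1]$. Define $f_1,w_1,f_2,w_2$ by \eqref{eq:f}.
\STATE For $b=1,2$, let $B_b$ be the output of the sign test on $(i,w_b,f_b)$.
\STATE {\bfseries Return} $Z=B_1X+B_2(1-X)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:repair}
Suppose that the sign test has response function $S$, and let $D_i'$ be the law of $Z$. Then
\begin{equation}\label{eq:mean}
\mu(D_i')=\int_{x-1}^{y}S(t)\,dt-\int_{x-\mu(D_i)}^{y-\mu(D_i)}S(t)\,dt .
\end{equation}
In particular, $(D_1',\ldots,D_m')$ has $(y-x)$-similar means. Furthermore,
\begin{equation}\label{eq:dist}
\|D_i-D_i'\|_1\le2\Pr[Z\ne X]\le d_1(D_i,I)+2\,\E[\err(t_1)+\err(t_2)].
\end{equation}
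\end{lemma}

\begin{proof}
Write $\mu=\mu(D_i)$. Since $\phi'=Q$ and $\psi'=1-Q$ almost everywhere,
\begin{align*}
\E Z&=\int_0^1Q(u)S(y-\phi(u))\,du+\int_0^1(1-Q(u))S(x-\psi(u))\,du\\
&=\int_0^\mu S(y-z)\,dz+\int_\mu^1S(x-z)\,dz
=\int_{y-\mu}^{y}S(t)\,dt+\int_{x-1}^{x-\mu}S(t)\,dt .
\end{align*}
This is \eqref{eq:mean}. The first integral in \eqref{eq:mean} does not depend on $i$. The second lies in $[0,y-x]$, because $0\le S\le1$.

The first inequality in \eqref{eq:dist} holds because $(X,Z)$ is a coupling of $D_i$ and $D_i'$. If $t_1>0>t_2$ and both tests are correct, then $B_1=1$, $B_2=0$ and $Z=X$. By Lemma~\ref{lem:gap}, $t_1$ and $t_2$ are almost surely nonzero. Hence, by Lemma~\ref{lem:distance}, the event $t_1>0>t_2$ fails with probability $d_1(D_i,I)/2$. A union bound finishes the proof.
\end{proof}

\noindent\textbf{The quantum sign test.}
To use the second bound of Lemma~\ref{lem:gap}, the test must become cheaper when $w$ is small. Its response function must nevertheless be independent of $w$. We obtain both properties from the following coin. Its construction samples a term of a power series, a standard device for Bernoulli factories \cite{NP05}.

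\begin{lemma}\label{lem:sine}
Let $|f|\le w$, $t=\E_{D_i}f$ and $\tau>0$. One can generate a $\pm1$ random variable with mean exactly $\frac12\sin(\tau t)$ using $O(1+\tau w)$ expected queries to $O_A$.
\end{lemma}

\begin{proof}
Let $U$ prepare $\ket{\Psi_i}$, rotate an ancilla qubit by the angle $\arccos(f(v)/w)$ conditioned on the value $v$, and undo the preparation. It uses two queries, and $a:=\bra{\vec0}U\ket{\vec0}=t/w$.

Put $k_0=\lceil2e\tau w\rceil$ and $c_k=(\tau w)^k/k!$. Then
\[
\sin(\tau wa)=p(a)+\sum_{k>k_0,\ k\text{ odd}}(-1)^{(k-1)/2}c_ka^k ,
\]
where $p$ is an odd polynomial of degree at most $k_0$. For $k>k_0$ we have $c_k\le(e\tau w/k)^k\le2^{-k}$. Hence $\sum_{k>k_0}c_k\le1/2$, and $|p|\le3/2$ on $[-1,1]$.

With probability $3/4$, apply Lemma~\ref{lem:qsvt} to $2p/3$. For each odd $k>k_0$, with probability $c_k/2$, apply it to $(-1)^{(k-1)/2}a^k$. With the remaining probability, output a fair sign. The mean is $\frac12\sin(\tau t)$, and the expected number of queries is $O(k_0+\sum_kk2^{-k})=O(1+\tau w)$.
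\end{proof}

The test doubles the frequency $\tau$, as in Kitaev's phase estimation \cite{Kit95}, and stops as soon as it sees a bias.

\begin{algorithm}[H]
\caption{QSign$_\eta(i,w,f)$}
\label{alg:sign}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} An index $i$, a function $f:V\to[-w,w]$ and a parameter $\eta\in(0,1/2]$.
\STATE {\bfseries Output:} A bit.
\STATE $J\gets\lceil\log(1/\eta)\rceil$, $R\gets\lceil200\ln(2(J+1)/\eta)\rceil$.
\FOR{$j=0$ to $J$}
\STATE Let $M_j$ be the average of $R$ independent outputs of Lemma~\ref{lem:sine} with $\tau=2^j$.
\STATE If $|M_j|\ge1/8$, {\bfseries return} $\one[M_j>0]$.
\ENDFOR
\STATE {\bfseries Return} $0$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sign}
Algorithm~\ref{alg:sign} has a response function, and $\err(t)\le\eta$ whenever $|t|\ge\eta$. For $t=\E_{D_i}f$, its expected number of queries is
\[
O\left(\log\frac1\eta\cdot\left(\log\frac1\eta+\frac{w}{\max\{|t|,\eta\}}\right)\right).
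\]
\end{theorem}

\begin{proof}
\textbf{Correctness.} The law of each $M_j$ depends only on $t$, $j$ and $\eta$, so there is a response function. By Hoeffding's inequality, with probability at least $1-\eta$ every $M_j$ is within $1/10$ of $\frac12\sin(2^jt)$. Suppose that this holds and that $|t|\ge\eta$. Let $j^*\in\{0,\ldots,J\}$ satisfy $2^{j^*}|t|\in(1/2,1]$. For $j\le j^*$, the number $\sin(2^jt)$ has the sign of $t$, so round $j$ cannot return a wrong answer. Since $\frac12\sin\frac12>\frac18+\frac1{10}$, the test stops by round $j^*$.

\textbf{Complexity.} Conditioned on being reached, round $j$ uses $O(R(1+2^jw))$ expected queries. If $|t|<\eta$, we sum over all rounds and obtain $O(R(J+w/\eta))$. If $|t|\ge\eta$, the rounds after $j^*$ are reached with probability at most $\eta$. The total is then $O(R(J+2^{j^*}w+\eta2^Jw))=O(R(J+w/|t|))$.
\end{proof}

\noindent\textbf{Description of the main algorithm.}
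It remains to choose the interval. Let $N=\lceil16/\epsilon\rceil$, and consider
\[
I_k=\left[\frac{(1-\gamma)k}{N},\ \frac{(1-\gamma)k}{N}+\gamma\right],\qquad k=1,\ldots,N-1 .
\]
Each of these intervals has $\rho\ge\max\{\gamma,1/N\}$. The setup selects the interval for which Repair changes the fewest samples.

\begin{algorithm}[H]
\caption{Correcting similar means}
\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} Parameters $\gamma,\epsilon$, and a bound $q$ on the expected queries of one run in Step 3.
\STATE {\bfseries Setup:} $M\gets\lceil32\epsilon^{-2}\ln(4N/\epsilon)\rceil$.
\STATE For each $k$, run Repair$(i,I_k)$ on $M$ independent uniform indices $i$. Let $\hat G_k$ be twice the fraction of runs with $Z\ne X$.
\STATE Output an index $\sigma$ minimizing $\hat G_\sigma$. If Step 3 is about to exceed $2NMq/\epsilon$ queries, stop it and output $\sigma=1$.
\STATE {\bfseries Sampler:} On input $(\sigma,i)$, return Repair$(i,I_\sigma)$.
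\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:setup}
Suppose that the sign test has a response function, and that $\E[\err(t_b)]\le\epsilon/16$ for $b=1,2$, every distribution and every $I_k$. Then Algorithm~\ref{alg:main} is a $(\gamma,\epsilon)$-corrector with $O(q\epsilon^{-4}\log(1/\epsilon))$ setup queries.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:repair}, $\mathcal D^\sigma$ has $\gamma$-similar means for every $\sigma$.

Let $\mathcal D^*$ attain $\opt(\mathcal D)$. Its means lie in $[(1-\gamma)a,(1-\gamma)a+\gamma]$ for some $a\in[0,1]$. As $a'$ ranges over $[0,1]$, the number $(1-\frac2N)a+\frac2Na'$ ranges over a subinterval of $[0,1]$ of length $2/N$. Choose $a'$ so that this number equals $k/N$ with $1\le k\le N-1$. Mix every $D_i^*$, with weight $2/N$, with one fixed distribution of mean $(1-\gamma)a'$. All resulting means lie in $I_k$. Hence
\[
\frac1m\sum_id_1(D_i,I_k)\le\opt(\mathcal D)+\frac4N\le\opt(\mathcal D)+\frac\epsilon4 .
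\]
Let $G_k=2\Pr[Z\ne X]$ for Repair$(i,I_k)$ with a uniform $i$. By \eqref{eq:dist}, $d(\mathcal D,\mathcal D^k)\le G_k$ for all $k$, and $\min_kG_k\le\opt(\mathcal D)+\epsilon/2$.

If Step 3 is run to completion, Hoeffding's inequality gives $|\hat G_k-G_k|\le\epsilon/4$ for all $k$, except with probability $\epsilon/2$. By Markov's inequality, Step 3 is stopped with probability at most $\epsilon/2$. Outside these two events, $G_\sigma\le\opt(\mathcal D)+\epsilon$.
\end{proof}

\begin{theorem}\label{thm:qupper}
For all $m,n\ge1$, $\gamma\in[0,1)$ and $\epsilon\in(0,1/2]$, there is a $(\gamma,\epsilon)$-corrector in the quantum query access model with $\mathrm{poly}(1/\epsilon)$ setup queries and cost $O(\log^2(1/\epsilon))$. All implied constants are absolute.
\end{theorem}

\begin{proof}
Use Algorithm~\ref{alg:sign} with $\eta=\epsilon/(48N)$.

\textbf{Correctness.} Theorem~\ref{thm:sign} and Lemma~\ref{lem:gap} give $\E[\err(t_b)]\le\eta+2\eta N\le\epsilon/16$, so Lemma~\ref{lem:setup} applies.

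\textbf{Complexity.} By the same two results, the expected number of queries of Repair is
\[
1+\sum_{b=1}^2O\left(\log^2\frac1\eta+\log\frac1\eta\cdot\E\left[\frac{w_b}{\max\{|t_b|,\eta\}}\right]\right)=O\left(\log^2\frac1\epsilon\right).\qedhere
\]
\end{proof}

A standard sequential test gives the classical counterpart.

\begin{theorem}\label{thm:cupper}
For $\gamma>0$, there is a classical $(\gamma,\epsilon)$-corrector in the query model with $\mathrm{poly}(1/(\gamma\epsilon))$ setup queries and cost $O(1/(\gamma^2\epsilon))$. No run of its sampler uses more than $O(1/(\gamma\epsilon)^2)$ queries.
\end{theorem}

\begin{proof}
One sample of $D_i$ yields a $\pm1$ variable with mean $t=\E_{D_i}f$. In round $j=0,\ldots,J$, average $R_j=4^{j+1}(J-j+1)$ fresh variables of this kind. If the average has absolute value at least $2^{-j}$, stop and report whether it is positive. If no round stops, return $0$. This test has a response function.

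By Hoeffding's inequality, the probabilities that round $j$ gives a wrong answer and that it does not stop are at most
\[
\alpha_j(t)=e^{-2(J-j+1)}e^{-R_jt^2/2}
\quad\text{and}\quad
\beta_j(t)=e^{-R_j\max\{|t|-2^{-j},0\}^2/2},
\]
respectively. Their integrals over $\mathbb R$ are $O(e^{-2(J-j)}2^{-j})$ and $O(2^{-j})$. Both functions are even and nonincreasing in $|t|$. For any such nonnegative function $g$, applying Lemma~\ref{lem:gap} to its level sets gives $\E[g(t_b)]\le\gamma^{-1}\int_{\mathbb R}g$. Consequently,
\[
\E[\err(t_b)]\le\E\Big[\beta_J(t_b)+\sum_j\alpha_j(t_b)\Big]=O(2^{-J}/\gamma),
\]
and the expected number of queries is at most $R_0+\sum_{j<J}R_{j+1}\E[\beta_j(t_b)]=O(2^J/\gamma)$. The number of queries never exceeds $\sum_jR_j=O(4^J)$. Take $2^J=\Theta(1/(\gamma\epsilon))$ large enough for Lemma~\ref{lem:setup} to apply.
\end{proof}

\subsection{Lower Bound}\label{sec:lower}

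We construct a distribution that needs no correction and has $K$ special values, with masses of order $h_1>\cdots>h_K$. A perturbation of order $h_k$ forces a corrector to almost never output the $k$th value. Before the sampler outputs that value, it must therefore exclude the perturbation with high confidence. This will take $\Omega(\log(1/\epsilon)/h_k)$ queries, so each special value contributes $\Omega(\log(1/\epsilon))$ to the cost.

\medskip
\noindent\textbf{The hard instances.}
Assume $m\ge3$, $n\ge2$ and $\gamma\le1/4$. Fix an integer $1\le K\le n/2$ and a number $0<h\le2^{-9}$. Put
\[
\kappa=\frac{\lfloor n/(2K)\rfloor}{n}\in\left[\frac1{4K},\frac1{2K}\right],\qquad
v_k=1-(K-k)\kappa,\qquad h_k=2^{-k}h .
\]
Then $v_0<\cdots<v_K$ lie in $V\cap[1/2,1]$. For $\theta\in[0,2h]$, define the distribution $H_\theta$ by
\[
H_\theta(v_k)=\frac{h_k}{v_k}\quad(1\le k\le K),\qquad
H_\theta(v_0)=\frac1{v_0}\Big(\frac14+\theta-\sum_{k=1}^Kh_k\Big),
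\]
with the remaining mass at $0$. Its mean is $1/4+\theta$. Only $H_\theta(0)$ and $H_\theta(v_0)$ depend on $\theta$. They are affine functions with slopes of absolute value at most $2$, and their real parts are at least $1/8$ for all complex $|\theta|\le1/16$.

Let $m'=\lfloor m/3\rfloor\ge m/5$. For $\boldsymbol\theta\in[0,2h]^{m'}$, the collection $\mathcal D_{\boldsymbol\theta}$ has $D_i=H_{\theta_i}$ for $i\le m'$. Its other members, called \emph{anchors}, equal the distribution on $\{0,1\}$ with mean $1/4-\gamma$.

We next fix the oracle. Take $\ket{\varphi_{i,v}}=\ket{nv+1}$, so that $\Psi_i$ is a real unit vector orthogonal to $e_0=\ket{\vec0}$. For any such vector $\Psi$, the matrix
\[
W(\Psi)=\mathrm{Id}-(e_0-\Psi)(e_0-\Psi)^{T}
\]
is a reflection that maps $e_0$ to $\Psi$. Let $O=O_A=\sum_i\ket i\bra i\otimes W(\Psi_i)$. We use only the following three properties of the access model. They hold with $\lambda=1$, and we keep $\lambda$ in the notation for use in Section~\ref{sec:slower}.
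\begin{enumerate}
\item[(a)] $O$ is its own inverse, and each entry of $O$ depends on at most two coordinates of $\boldsymbol\theta$.
\item[(b)] Fix all coordinates except $z=\theta_i$. Then $O(z)$ extends analytically to a neighborhood of the disc $|z|\le1/16$, and $\|O(z)-O(0)\|\le16\lambda|z|$ on this disc.
\item[(c)] With the other coordinates fixed, the answer to one classical query under $\theta_i=0$ has relative entropy at most $64\lambda^2\theta^2$ with respect to the answer under $\theta_i=\theta$.
\end{enumerate}
Property (a) is immediate. For (b), the two varying amplitudes have derivatives of modulus at most $\sqrt8$, so $\|\Psi_i(z)-\Psi_i(0)\|\le4|z|$. Moreover, for complex vectors $\Delta$ with $\|\Delta\|\le1$,
\begin{equation}\label{eq:W}
\|W(\Psi+\Delta)-W(\Psi)\|\le2\sqrt2\|\Delta\|+\|\Delta\|^2\le4\|\Delta\| .
\end{equation}
For (c), the relative entropy is at most the $\chi^2$ divergence, which is at most $2\cdot8\cdot(2\theta)^2$.

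\medskip
\noindent\textbf{Near-optimal corrections are rigid.}
For a distribution $D'$, define its \emph{defect} at $\theta$ by
\[
\delta_0(D')=\TV(H_0,D'),\qquad
\delta_\theta(D')=\sum_{1\le k\le K:\ 2h_k\le\theta}D'(v_k)\quad(\theta>0).
\]

\begin{lemma}\label{lem:rigid}
If $\mathcal D'$ has $\gamma$-similar means and $d(\mathcal D_{\boldsymbol\theta},\mathcal D')\le\opt(\mathcal D_{\boldsymbol\theta})+\epsilon$, then
\[
\frac1{m'}\sum_{i\le m'}\delta_{\theta_i}(D_i')\le10K\epsilon .
\]
\end{lemma}

\begin{proof}
Let $T_\theta$ be the mass that must be moved from the top of $H_\theta$ to $0$ to make the mean $1/4$. We claim that for $s\ge0$ and every $D'$ with $\mu(D')\le1/4+s$,
\begin{equation}\label{eq:rigid}
\TV(H_\theta,D')\ge T_\theta-2s+\kappa\,\delta_\theta(D').
\end{equation}
This is clear for $\theta=0$. For $\theta>0$, let $c\in\{v_0,\ldots,v_K\}$ be the largest value that retains some mass after the move. Then
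\[
\frac14=c(1-T_\theta)-\sum_{v<c}(c-v)H_\theta(v).
\]
If $2h_k\le\theta$, the values below $v_k$ have first moment $1/4+\theta-\sum_{l\ge k}h_l>1/4$, and so $v_k\ge c+\kappa$. Let $\pi=\min\{H_\theta,D'\}$, which has mass $1-\TV(H_\theta,D')$. For $v>c$ we have $vD'(v)\ge c\pi(v)+(v-c)D'(v)$. Hence
\begin{align*}
\frac14+s&\ge\sum_{v\le c}v\pi(v)+c\sum_{v>c}\pi(v)+\kappa\,\delta_\theta(D')\\
&\ge c\big(1-\TV(H_\theta,D')\big)-\sum_{v<c}(c-v)H_\theta(v)+\kappa\,\delta_\theta(D').
\end{align*}
Subtracting the expression for $1/4$ and dividing by $c\in[1/2,1]$ proves \eqref{eq:rigid}.

Now take $s=\max\{0,\max_i\mu(D_i')-1/4\}$. If $s>0$, all means of $\mathcal D'$ are at least $1/4+s-\gamma$. Thus every anchor has moved by at least $s$ in total variation. There are at least $2m'$ anchors, so
\[
\sum_{i\le m}\TV(D_i,D_i')\ge\sum_{i\le m'}T_{\theta_i}+\kappa\sum_{i\le m'}\delta_{\theta_i}(D_i').
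\]
Moving each of the first $m'$ means to $1/4$ shows that $\opt(\mathcal D_{\boldsymbol\theta})\le\frac2m\sum_{i\le m'}T_{\theta_i}$. The left side above is therefore at most $\sum_{i\le m'}T_{\theta_i}+m\epsilon/2$. The lemma follows from $\kappa\ge1/(4K)$ and $m'\ge m/5$.
\end{proof}

\noindent\textbf{Removing the setup.}
The next lemma finds one coordinate that can be varied while the output of the setup stays fixed. It uses the degree bound of the polynomial method \cite{BBC01}.

\begin{lemma}\label{lem:isolate}
Let $\Theta\subseteq[0,2h]$ have size $1\le L\le1/(12\sqrt\epsilon)$, and consider a classical or quantum corrector with at most $\epsilon m$ setup queries. There are a string $\sigma$, an index $i\le m'$ and values $(\theta_j)_{j\ne i}$ such that, for every $\theta_i\in\Theta$, the string $\sigma$ is successful on $\mathcal D_{\boldsymbol\theta}$ and
\[
\delta_{\theta_i}(D_i^\sigma)\le\zeta:=20KL\epsilon .
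\]
\end{lemma}

\begin{proof}
Call $(\sigma,i,\boldsymbol\theta)$ \emph{bad} if $\sigma$ is not successful on $\mathcal D_{\boldsymbol\theta}$ or the displayed bound fails. Choose $\boldsymbol\theta\in\Theta^{m'}$ and $i\le m'$ uniformly and independently, and draw $\sigma$ from the output law $\nu_{\boldsymbol\theta}$ of the setup. By Lemma~\ref{lem:rigid} and Markov's inequality, the triple is bad with probability at most $\epsilon+1/(2L)$.

A classical query can be simulated by one quantum query. After deferring measurements, $\nu_{\boldsymbol\theta}$ is thus the law of a fixed measurement of a unit vector $\chi(\boldsymbol\theta)$ prepared with at most $\epsilon m$ queries. By (a), $\chi$ is a sum of functions that each depend on at most $2\epsilon m$ coordinates. In its orthogonal decomposition $\chi=\sum_{A\subseteq[m']}\chi_A$ over the product space $\Theta^{m'}$ \cite[Chapter 8]{OD14}, only sets with $|A|\le2\epsilon m$ occur. Let $\boldsymbol\theta'$ be obtained by resampling coordinate $i$ of $\boldsymbol\theta$. Then
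\[
\E\|\chi(\boldsymbol\theta)-\chi(\boldsymbol\theta')\|^2=\frac2{m'}\sum_A|A|\,\E\|\chi_A\|^2\le20\epsilon ,
\]
and hence $\E[\TV(\nu_{\boldsymbol\theta},\nu_{\boldsymbol\theta'})]\le\sqrt{20\epsilon}$.

With $\sigma$ still drawn from $\nu_{\boldsymbol\theta}$, the triple $(\sigma,i,\boldsymbol\theta')$ is therefore bad with probability at most
\[
\epsilon+\frac1{2L}+\sqrt{20\epsilon}<\frac1L .
\]
The coordinate $\theta_i'$ is uniform on $L$ values and is independent of $\sigma$, $i$ and the other coordinates. So, for some choice of the latter, none of its values is bad.
\end{proof}

We can now prove both lower bounds. The quantum argument extrapolates a small probability, in the spirit of the small-error lower bounds of \cite{BCWZ99}.

\begin{theorem}\label{thm:lower}
There is an absolute constant $\epsilon_0>0$ such that the following holds for $m\ge3$, $n\ge2$, $\gamma\in[0,1/4]$ and $\epsilon\le\epsilon_0$. In the query model, a $(\gamma,\epsilon)$-corrector with at most $\epsilon m$ setup queries has cost
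\[
\Omega\left(\log\frac1\epsilon\cdot\min\left\{n,\log\frac1\epsilon\right\}\right)
\]
if it is quantum, and cost $\Omega(1/\epsilon)$ if it is classical.
\end{theorem}

\begin{proof}
\textbf{Quantum correctors.} Take $r=\lfloor\frac1{10}\log(1/\epsilon)\rfloor$, $K=\min\{\lfloor n/2\rfloor,r\}$ and $h=2^{-9}$. Let $\Theta$ consist of $0$ and the points
\[
z_{k,l}=2h_k\left(1+\frac lr\right),\qquad1\le k\le K,\quad0\le l<r .
\]
Then $L\le2r^2$, so Lemma~\ref{lem:isolate} applies for small $\epsilon$, with $\zeta\le40r^32^{-10r}$. Fix the string, the index and the other coordinates that it provides, and write $\theta$ for $\theta_i$.

Fix $k$ and let $q_k=\lfloor r/(2000\lambda h_k)\rfloor$. Let $g(\theta)$ be the probability that the sampler outputs $v_k$ after at most $q_k$ queries. Since $z_{k,l}\ge2h_k$, the bound on the defect gives
\begin{equation}\label{eq:nodes}
0\le g(z_{k,l})\le\zeta\qquad(0\le l<r).
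\end{equation}

Stop the sampler before query $q_k+1$ and defer its measurements. Then $g(\theta)=\|\Pi\chi(\theta)\|^2$, where $\Pi$ is a fixed projector and $\chi(\theta)$ is obtained from a fixed unit vector by fixed unitaries and $q_k$ controlled applications of $O(\theta)$. By (b), the formula $g(z)=\bra{\chi(\bar z)}\Pi\ket{\chi(z)}$ extends $g$ analytically. For $|z|\le36h_k\le1/16$, it gives
\[
|g(z)|\le(1+16\lambda|z|)^{2q_k}\le e^{1152\lambda h_kq_k}\le2^r .
\]
By Cauchy's estimate, $|g^{(r)}|/r!\le2^r(32h_k)^{-r}$ on the real interval $[0,4h_k]$.

Interpolate $g$ at $z_{k,0},\ldots,z_{k,r-1}$ and evaluate at $0$. The absolute values of the Lagrange weights sum to
\[
\sum_{l=0}^{r-1}\ \prod_{0\le j<r,\ j\ne l}\frac{r+j}{|j-l|}
\le\sum_{l=0}^{r-1}\frac{(2r)^{r-1}}{l!\,(r-1-l)!}
=\frac{(4r)^{r-1}}{(r-1)!}\le11^r .
\]
The interpolation remainder is at most $2^r(32h_k)^{-r}(4h_k)^r=4^{-r}$. Together with \eqref{eq:nodes}, this yields
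\[
g(0)\le11^r\zeta+4^{-r}\le\frac{h_k}4 .
\]
The last inequality holds once $r$ exceeds an absolute constant, because $h_k\ge2^{-9-r}$.

At $\theta=0$, the defect bound shows that the sampler outputs $v_k$ with probability at least $H_0(v_k)-\zeta\ge3h_k/4$. Thus, with probability at least $h_k/2$, it outputs $v_k$ after more than $q_k$ queries. These events are disjoint for different $k$. The expected number of queries at $\theta=0$ is therefore at least
\begin{equation}\label{eq:qlower}
\sum_{k=1}^K\frac{h_k}2\cdot\frac r{2000\lambda h_k}=\frac{Kr}{4000\lambda}.
\end{equation}

\textbf{Classical correctors.} Take $K=1$, $h=400\epsilon$ and $\Theta=\{0,h\}$. Lemma~\ref{lem:isolate} applies with $\zeta=40\epsilon$. Let $p$ and $p'$ be the probabilities of the output $v_1$ at $\theta=0$ and at $\theta=h=2h_1$. Then
\begin{equation}\label{eq:pp}
p\ge h/2-\zeta=160\epsilon,\qquad p'\le40\epsilon .
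\end{equation}
The relative entropy between Bernoulli variables with these parameters is at least $p\ln(p/p')-p\ge(\ln4-1)p\ge60\epsilon$.

Let $q$ be the expected number of queries at $\theta=0$, which we may assume finite. By (c) and the chain rule, the relative entropy between the two stopped transcripts is at most $64\lambda^2h^2q$. The data processing inequality now gives
\begin{equation}\label{eq:clower}
q\ge\frac{60\epsilon}{64\lambda^2h^2}=\Omega\left(\frac1{\lambda^2\epsilon}\right).
\end{equation}
Setting $\lambda=1$ in \eqref{eq:qlower} and \eqref{eq:clower} proves the theorem.
\end{proof}

\begin{remark}\label{rem:cap}
Suppose that a quantum corrector as in Theorem~\ref{thm:lower} never uses more than $q$ queries per sample. The inequalities \eqref{eq:pp} hold for it as well. Replacing the queries one at a time and using (b) gives $\sqrt p-\sqrt{p'}\le16qh$, so $q=\Omega(\epsilon^{-1/2})$. For fixed $\gamma>0$, Theorem~\ref{thm:cupper} meets a limit of $O(\epsilon^{-2})$ classically. The exponential speedup therefore requires the freedom to spend more queries on rare samples.
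\end{remark}

\section{Results for Quantum Sampling Access Model}

In the sampling model, the sampler must still serve the requested index $i$, although the oracle no longer lets it choose an index. We determine the resulting dependence on $m$.

\subsection{Upper Bound}

The quantum part uses the simulation of query access by sampling access from \cite{GXZL26}. The classical setup waits for repeated indices, as the tester of \cite{LRR14} does.

\begin{theorem}\label{thm:supper}
For all $m,n\ge1$, $\gamma\in[0,1)$ and $\epsilon\in(0,1/2]$, there is a $(\gamma,\epsilon)$-corrector in the quantum sampling access model with $\sqrt m\cdot\mathrm{poly}(1/\epsilon)$ setup queries and cost $O(\sqrt m\log^2(1/\epsilon))$. For $\gamma>0$, there is a classical corrector in the sampling model with cost $O(m/(\gamma^2\epsilon))$. For fixed $\gamma$ and $\epsilon$, its setup makes $o(m)$ queries.
\end{theorem}

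\begin{proof}
The algorithm of Theorem~\ref{thm:qupper} uses $O_A$ only as a unitary preparing $\ket{\Psi_i}$ for a classically known $i$. Apply Lemma~\ref{lem:aa} to $O_B$, with $\Pi=\ket i\bra i\otimes\mathrm{Id}$ and $a=1/m$. This gives such a unitary with $O(\sqrt m)$ queries. The preparation is exact, so all output laws are unchanged.

Classically, one sample of $D_i$ takes $m$ draws in expectation, so the cost follows from Theorem~\ref{thm:cupper}. Each run of Repair in the setup needs only a uniform index and at most $k=O(1/(\gamma\epsilon)^2)$ samples of its distribution. Draw fresh pairs until some index has appeared $k$ times. By symmetry this index is uniform, and given the index, its $k$ values are independent samples. For fixed $k$, the expected number of draws is $O(m^{1-1/k})$ \cite{KN67}. Use this bound as $q$ in Algorithm~\ref{alg:main}.
\end{proof}

\subsection{Lower Bound}\label{sec:slower}

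A change in one distribution moves the state prepared by $O_B$ only slightly. This strengthens the bounds of Section~\ref{sec:lower} by the required factors.

\begin{theorem}\label{thm:slower}
Let $m\ge3$, $n\ge2$, $\gamma\in[0,1/4]$ and $\epsilon\le\epsilon_0$. In the sampling model, a $(\gamma,\epsilon)$-corrector with at most $\epsilon m$ setup queries has cost
\[
\Omega\left(\sqrt m\,\log\frac1\epsilon\cdot\min\left\{n,\log\frac1\epsilon\right\}\right)
\]
if it is quantum, and cost $\Omega(m/\epsilon)$ if it is classical.
\end{theorem}

\begin{proof}
Use the collections $\mathcal D_{\boldsymbol\theta}$ with the oracle $O=O_B=W(\Phi)$, where $\ket\Phi=m^{-1/2}\sum_i\ket i\ket{\Psi_i}$. We check properties (a)--(c) with $\lambda=m^{-1/2}$.

The matrix $W(\Phi)$ is a reflection, and each of its entries involves at most two entries of $\Phi$. This gives (a). Changing $\theta_i$ from $0$ to $z$ changes $\Phi$ by at most $4|z|/\sqrt m$ in norm, so \eqref{eq:W} gives (b). A classical draw has index $i$ with probability $1/m$, and otherwise its law does not depend on $\theta_i$. This gives (c).

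The proofs of Lemma~\ref{lem:isolate} and Theorem~\ref{thm:lower} use the access model only through these properties and the simulation of a classical query by a quantum one. Hence \eqref{eq:qlower} and \eqref{eq:clower} hold with $\lambda=m^{-1/2}$.
\end{proof}

\section{Conclusions}

We introduced the problem of correcting similar means and determined its classical and quantum cost in both access models. In the query model, the quantum speedup is quadratic for testing the property and exponential for restoring it. In the range of Table~\ref{tab:summary}, the cost per sample falls from $\Theta(1/\epsilon)$ to $\Theta(\log^2(1/\epsilon))$.

Some parameter ranges are not settled. Our quantum bounds do not match for $n=o(\log(1/\epsilon))$, and our lower bounds assume $n\ge2$ and $\gamma\le1/4$. We have also not optimized the setup or the dependence of the classical cost on $\gamma$. It would be interesting to know whether other properties of collections, such as clusterability, can be restored at a cost polylogarithmic in $1/\epsilon$.

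\end{document}
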